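\documentclass[11pt]{article}
\usepackage[a4paper,vmargin=3cm,hmargin=3.2cm,nohead]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[small]{caption}
\usepackage[round]{natbib}
\usepackage{pgfplots}
\pgfplotsset{compat=1.17}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{M^*}

\title{What a Lottery Buys: Tight Efficiency Guarantees\\ under Ex-Ante $\alpha$-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-sided market, a matching is $\alpha$-stable if no two agents can both gain a factor of more than $1/\alpha$ by pairing up. Fernandez Abad, Klumper and Sch\"afer showed that if the two valuations of every pair are within a factor $1/\mu$ of each other, then $\alpha$-stable matchings can guarantee a fraction $\min\{1,\mu/(\alpha(\mu+1))\}$ of the optimal welfare, and no more. We ask what can be guaranteed when the matching is drawn by lottery and agents decide whether to deviate before the draw. For risk-neutral agents and $\alpha\ge\mu/(\mu+1)$, the answer is exactly
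\[
\frac{\bigl(\sqrt{\alpha\mu}+\sqrt{1-\alpha}\,\bigr)^2}{\mu+1}.
\]
For fixed $\mu$, relaxing stability by $\varepsilon$ thus raises the guarantee by order $\sqrt{\varepsilon}$, where earlier methods gain order $\varepsilon$. A lottery attaining the bound can be computed in polynomial time. Moreover, every matching it draws can be made as stable as the deterministic tradeoff permits at that efficiency. We also determine the exact tradeoff for lotteries over $k$ equally likely matchings, and for risk-averse agents who evaluate lotteries by a power mean. Finally, we prove that the same bound is attainable when coalitions of any size may deviate to lotteries of their own. This last result is existential and gives no guarantee for the individual draws.
\end{abstract}

\section{Introduction}

A matching between two sets of agents $L$ and $R$ is stable if no two agents would leave their partners for each other \citep{gale1962}. When agents have numerical valuations, stability may be costly in terms of social welfare. Part of the loss can be recovered if agents ignore small gains. Following \citet{anshelevich2013}, a matching is called \emph{$\alpha$-stable} if no pair can improve both of its members by a factor of more than $1/\alpha$. \citet{fernandez2026} determined how much this relaxation recovers when valuations are \emph{$\mu$-bounded}, meaning that the two members of a pair value it within a factor $1/\mu$ of each other. Throughout, we write
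\[
\lambda=\frac{\mu}{\mu+1}.
\]
Their result is that the largest fraction of the optimal welfare that $\alpha$-stable matchings can guarantee is
\[
f(\alpha,\mu)=\min\{1,\lambda/\alpha\}.
\]

Agents with numerical valuations can also compare a sure partner with a lottery, or with a rota that changes partners from day to day. Call a lottery over matchings \emph{ex-ante $\alpha$-stable} if no two agents both value each other at more than $1/\alpha$ times what the lottery is worth to them. In this work, we ask: \emph{what is the stability--efficiency tradeoff under $\mu$-bounded valuations once the market may use lotteries?}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=2.8]
\foreach \x/\name in {0/i_1,1/j_1,2/i_2,3/j_2}
  \node[circle,fill,inner sep=1.6pt,label=below:{$\name$}] (n\x) at (\x,0) {};
\draw[thick] (n0) -- (n1) node[pos=0.15,above]{\small $1/\mu$} node[pos=0.85,above]{\small $1$};
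\draw[thick] (n1) -- (n2) node[pos=0.15,above]{\small $b$} node[pos=0.85,above]{\small $b$};
\draw[thick] (n2) -- (n3) node[pos=0.15,above]{\small $1$} node[pos=0.85,above]{\small $1/\mu$};
\end{tikzpicture}
\caption{The instance $P(b)$ for $b\ge1$, a rescaling of the tight example of \citet{fernandez2026}. Each label is the valuation of the nearer endpoint.}
\label{fig:path}
\end{figure}

To see why lotteries help, take the instance in Figure~\ref{fig:path} with $\mu=1$ and $\alpha=0.9$. As soon as $b$ exceeds $10/9$, the only $\alpha$-stable matching is the middle edge, and it obtains about $56\%$ of the optimum. A lottery can keep the two inner agents content by drawing the middle edge only rarely. The required probability grows with $b$, but so does the welfare of that edge. The worst case is $b=4/3$, where the probability is $0.6$ and the efficiency is $80\%$.

It is not evident that larger markets behave this well. An agent whose partner is sometimes taken away becomes willing to deviate with someone else, who must then be compensated in turn. Nor can one simply average over good matchings. The member of a pair who refuses to deviate may change from draw to draw, so even a lottery over stable matchings can be ex-ante unstable \citep[Proposition~3]{caragiannis2021}. We show that the path on four agents is nevertheless the worst case.

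\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=8.5cm,height=6cm,axis x line=bottom,axis y line=left,
xmin=0,xmax=1.05,ymin=0,ymax=1.1,xtick={0,0.2,0.5,1},ytick={0,0.2,0.5,1},
xlabel={$\alpha$},ylabel={efficiency},samples=300]
\addplot[blue,very thick,domain=0:0.2]{1};
\addplot[blue,very thick,domain=0.2:1]{(sqrt(0.2*x)+sqrt(0.8*abs(1-x)))^2};
\addplot[red,thick,dashed,domain=0.2:1]{0.2/x};
\addplot[black,thick,dotted,domain=0:1]{1-0.8*x};
\end{axis}
\end{tikzpicture}
\caption{Guarantees for $\mu=\frac14$ and risk-neutral agents. Solid: the tight bound $g$ for lotteries. Dashed: the tight bound $f$ for single matchings. Dotted: mixing an optimal matching with a stable one.}
\label{fig:plot}
\end{figure}

\subsection{Our Contributions}

All guarantees below concern two-sided markets with $\mu$-bounded valuations. Ties and incomplete lists are allowed.

\begin{enumerate}\itemsep8pt
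\item \textit{The Tradeoff for Lotteries:}
For risk-neutral agents, the best efficiency that ex-ante $\alpha$-stable lotteries can guarantee is
\begin{equation}\label{eq:g}
g(\alpha,\mu)=
\begin{cases}
1, & \text{if }\alpha\le\lambda,\\[2pt]
\bigl(\sqrt{\alpha\lambda}+\sqrt{(1-\alpha)(1-\lambda)}\,\bigr)^2, & \text{otherwise,}
\end{cases}
\end{equation}
and our algorithm, \emph{Graded Boosting}, attains it in polynomial time (Propositions~\ref{prop:upper} and~\ref{prop:values}, Theorem~\ref{thm:main}). Two guarantees follow from earlier work. One is $f$. The other is $1-\alpha+\alpha\lambda$, obtained by mixing an optimal matching with a stable one. Our bound is strictly larger than both whenever $\lambda<\alpha<1$; see Figure~\ref{fig:plot} and Table~\ref{tab:values}. At $\alpha=1-\varepsilon$, the earlier bounds are $\lambda+O(\varepsilon)$, whereas
\[
g(1-\varepsilon,\mu)=\lambda+\tfrac{2\sqrt{\mu}}{\mu+1}\sqrt{\varepsilon}+O(\varepsilon).
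\]

\item \textit{Stability after the Draw, and Limited Randomness:}
If every matching that can be drawn must also be $\beta$-stable, the tight guarantee is $\min\{g(\alpha,\mu),f(\beta,\mu)\}$. Hence the two requirements together cost no more than the costlier one alone. For example, every market with $\mu=1$ has an ex-ante $0.9$-stable lottery of efficiency at least $0.8$ that draws only $0.625$-stable matchings, and $0.625$ is the most that a single matching can promise at this efficiency. We also give the tight guarantee for lotteries over $k$ equally likely matchings. It equals $f$ for $k=1$ and is always within $1/k$ of $g$.

\item \textit{Risk Aversion:}
The results above are cases of one theorem, which gives the tight guarantee whenever the agents evaluate lotteries by a common rule that is monotone, scale-invariant and satisfies a mild continuity condition. For power means with exponent $p\le1$, it reveals a transition at logarithmic utility ($p=0$). For fixed $\alpha<1$ and $\mu\to0$, the guarantee tends to $1-\alpha^p$ if $p>0$, decays logarithmically if $p=0$, and decays polynomially if $p<0$ (Proposition~\ref{prop:risk}). The deterministic bound $f$ is the limit as $p\to-\infty$.

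\item \textit{Deviations to Lotteries:}
One might suspect that the gain arises only because the market can randomize and the deviating agents cannot. This is not so. For every power mean with $p\le 1$, the ex-ante guarantee is unchanged if coalitions of any size may deviate to lotteries of their own (Theorem~\ref{thm:core}). Here we prove existence only, and impose no condition on the individual draws or their number.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{ccccc}
\toprule
$\mu$ & $\alpha$ & single matching & optimal/stable mixture & this paper\\
\midrule
$1$ & $0.99$ & $0.505$ & $0.505$ & $0.599$\\
$1$ & $0.9$ & $0.556$ & $0.550$ & $0.800$\\
$1/4$ & $0.8$ & $0.250$ & $0.360$ & $0.640$\\
$1/4$ & $0.5$ & $0.400$ & $0.600$ & $0.900$\\
\bottomrule
\end{tabular}
\caption{Efficiency guarantees for risk-neutral agents.}
\label{tab:values}
\end{table}

\subsection{Related Work}

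\citet{anshelevich2013} obtained the deterministic tradeoff for $\mu=1$, and \citet{fernandez2026} obtained it for all $\mu$. The $\alpha$-Boosting algorithm of the latter paper multiplies the valuations on an optimal matching by $1/\alpha$ and computes a stable matching of the result, an idea that comes from \citet{colini2024}. Our algorithm generalizes theirs, and our upper bounds use their family of instances.

The closest work on lotteries is that of \citet{caragiannis2021}. For risk-neutral agents, our ex-ante $\alpha$-stability is their $\varepsilon$-stability of fractional matchings with $\varepsilon=1-\alpha$; \citet{chen2020} call the exact version cardinal stability. Caragiannis et al.\ study the complexity of maximizing welfare under this constraint, with no bound on asymmetry. Their Theorem~6 mixes an optimal matching with a stable one and obtains efficiency $1-\alpha$. Since stable matchings have efficiency at least $\lambda$, the same mixture gives the bound $1-\alpha+\alpha\lambda$ quoted above. They also certify stability by one utility threshold per agent, as we do. Note that $g$ agrees with the known bounds both at $\alpha=1$ and as $\mu\to0$. The improvement appears only when stability is relaxed and asymmetry is bounded, and we are not aware of earlier work on the tight tradeoff for lotteries in that regime.

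Stability of lotteries under ordinal preferences has a long history \citep{roth1993,kesten2015,azizklaus2019}, which includes notions of the core \citep{manjunath2013}. In that literature and its recent extensions \citep[e.g.,][]{imamura2026}, ``ex-ante stability'' is a stronger condition, under which a pair may block by shifting a small amount of probability. \citet{aziz2026} seek ordinal improvements among lotteries over stable matchings. Our combination of guarantees before and after the draw follows the best-of-both-worlds approach in fair division \citep{aziz2024}.

Our main tool is the stable allocation problem \citep{baiou2002,dean2010}, along with its extension to larger coalitions through Scarf's lemma \citep{scarf1967,aharoni2003,biro2016}. Replacing an edge by differently ranked parallel copies is an established technique for finding large stable matchings; see \citet{csaji2023} and the references there. Our contribution to the method is to give the copies fractional capacities, chosen according to how the agents evaluate lotteries.

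\section{Preliminaries}

\paragraph{Markets with Cardinal Preferences.}
An instance is a bipartite graph with agent set $L\cup R$ and a set $E$ of $m\ge1$ edges, the compatible pairs. Each endpoint $a$ of an edge $e$ has a valuation $v_a(e)>0$, and an unmatched agent has value $0$. For $e=(i,j)$, let $s(e)=v_i(e)+v_j(e)$. The \emph{social welfare} of a matching $M$ is $SW(M)=\sum_{e\in M}s(e)$, and $\opt$ denotes a matching that maximizes it. For $\beta\in[0,1]$, a matching is \emph{$\beta$-stable} if every edge $e$ has an endpoint $a$ whose value in the matching is at least $\beta v_a(e)$. Every matching is $0$-stable.

The valuations are \emph{$\mu$-bounded}, for $\mu\in(0,1]$, if $\mu\le v_i(e)/v_j(e)\le1/\mu$ for all $e=(i,j)\in E$. Equivalently,
\begin{equation}\label{eq:share}
v_a(e)\ge\lambda\, s(e)\qquad\text{for every edge $e$ and each endpoint $a$ of $e$.}
\end{equation}

\paragraph{Lotteries.}
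A \emph{lottery} $\Lambda$ is a probability distribution over matchings, the empty one included. We write $X_a(\Lambda)$, or just $X_a$, for the random value of agent $a$. The welfare of $\Lambda$ is $SW(\Lambda)=\sum_a\E X_a$, and its \emph{efficiency} is $SW(\Lambda)/SW(\opt)$. The distribution of $X_a$ depends only on the \emph{marginals} $x_e=\Pr[e\text{ is in the drawn matching}]$.

A lottery is \emph{$k$-uniform} if it is uniform over a list of $k$ matchings, with repetitions allowed. It can then be run as a rota of $k$ days. We call every lottery $\infty$-uniform, and we let $Q_k=\{0,\frac1k,\dots,1\}$ and $Q_\infty=[0,1]$. The following is the decomposition theorem of K\H{o}nig, Birkhoff and von Neumann.

\begin{fact}\label{fact:bvn}
If $x\in Q_k^E$ sums to at most $1$ at every agent, then $x$ is the vector of marginals of a $k$-uniform lottery. Such a lottery, given as a list of matchings with their probabilities, can be found with polynomially many arithmetic operations.
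\end{fact}

\paragraph{Ex-Ante $\alpha$-Stability.}
For $b\ge1$ and $q\in[0,1]$, let $Y_{b,q}$ equal $b$ with probability $q$, and $1$ otherwise. An \emph{evaluation rule} $C$ assigns a number $C(X)$, its certainty equivalent, to the distribution of each non-negative random variable $X$ with finitely many values. We assume:
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=0pt]
\item $C(X)\ge C(X')$ if $X$ first-order stochastically dominates $X'$;
\item $C(1)=1$, and $C(rX)=rC(X)$ for every constant $r\ge0$;
\item $C(Y_{b,q})$ is right-continuous in $q$ for every $b\ge1$.
\end{enumerate}
The main example is $C=\E$, which describes \emph{risk-neutral} agents. Constant relative risk aversion $1-p\ge0$ corresponds to the \emph{power mean} $C_p(X)=(\E X^p)^{1/p}$, with $C_0(X)=\exp(\E\ln X)$. As usual, $C_p(X)=0$ if $p\le0$ and $\Pr[X=0]>0$.

\begin{definition}[Stable Lotteries]
Let $\alpha\in(0,1]$ and $\beta\in[0,1]$. A lottery is \emph{ex-ante $\alpha$-stable} under $C$ if every edge $e$ has an endpoint $a$ with $C(X_a)\ge\alpha v_a(e)$. It is \emph{ex-post $\beta$-stable} if every matching in its support is $\beta$-stable. It \emph{meets the requirement} $(C,\alpha,\beta,k)$ if it has both properties and is $k$-uniform.
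\end{definition}

Taking $\beta=0$ and $k=\infty$ leaves only ex-ante stability. Taking $\beta=0$ and $k=1$ gives the $\alpha$-stable matchings.

\paragraph{Stable Allocations.}
Consider a finite set of \emph{contracts}. Each contract $d$ has a non-empty set of participating agents and a capacity $\kappa_d\ge0$, and each agent strictly ranks the contracts in which it participates. An \emph{allocation} gives each contract an amount $y_d\in[0,\kappa_d]$ such that the \emph{load} of each agent, the total amount of its contracts, is at most $1$. A contract is \emph{used} if $y_d>0$, and an agent is \emph{full} if its load is $1$. A participant $a$ \emph{dominates} $d$ if $a$ is full and ranks each of its used contracts at least as high as $d$. The allocation is \emph{stable} if every contract with $y_d<\kappa_d$ is dominated by some participant.

\begin{fact}\label{fact:alloc}
\begin{enumerate}[label={$(\mathrm{\alph*})$}]
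\item A stable allocation always exists \citep{scarf1967,biro2016}.
\item If every contract joins one agent of $L$ with one agent of $R$, then a stable allocation can be found with polynomially many additions, subtractions and comparisons. If all capacities are multiples of $1/k$, so are the amounts found \citep{baiou2002,dean2010}.
\end{enumerate}
\end{fact}

Part (b) is usually stated with at most one contract per pair. We need parallel contracts, so Appendix~\ref{app:alloc} gives the proof in that generality.

\section{Stability--Efficiency Tradeoff for Lotteries}\label{sec:tradeoff}

Fix a requirement $(C,\alpha,\beta,k)$. Suppose that an agent values its assigned partner at $1$ and an alternative at $b\ge1$. We ask how often it must be released to the alternative so that it does not insist on it. The answer is the \emph{release function}
\[
t(b)=
\begin{cases}
1, & \text{if }\beta b>1,\\
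\min\{q\in Q_k : C(Y_{b,q})\ge\alpha b\}, & \text{otherwise.}
\end{cases}
\]
The minimum exists by (C3), because $q=1$ qualifies. Clearly $t(1)=0$. By (C1) and (C2), the ratio $C(Y_{b,q})/b=C(Y_{b,q}/b)$ is non-increasing in $b$, so $t$ is non-decreasing. In both cases of the definition,
\begin{equation}\label{eq:release}
C(Y_{b,t(b)})\ge\alpha b .
\end{equation}
Now define
\begin{equation}\label{eq:Gamma}
h(b)=1-t(b)\,(1-\lambda b)
\qquad\text{and}\qquad
\Gamma=\Gamma(C,\alpha,\beta,k)=\inf_{b\ge1}h(b).
\end{equation}
We have $\Gamma\le h(1)=1$, and values of $b$ with $\lambda b\ge1$ do not affect the infimum. In this section we show that no guarantee can exceed $\Gamma$, and we evaluate $\Gamma$. Section~\ref{sec:algorithm} shows that it is attained.

\begin{proposition}\label{prop:upper}
For every requirement, every $\mu\in(0,1]$ and every $\delta>0$, there is an instance with four agents and $\mu$-bounded valuations in which every lottery that meets the requirement has efficiency less than $\Gamma+\delta$.
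\end{proposition}

\begin{proof}
We may assume $\Gamma<1$. Choose $b$ with $h(b)<\min\{1,\Gamma+\delta\}$, so that $\lambda b<1$. In the instance $P(b)$ of Figure~\ref{fig:path}, each outer edge has welfare $1/\lambda$, and $SW(\opt)=2/\lambda$.

Let $\Lambda$ meet the requirement, and let $q\in Q_k$ be the probability of the middle edge. The value of each inner agent is stochastically dominated by $Y_{b,q}$. Ex-ante stability at the middle edge therefore gives $C(Y_{b,q})\ge\alpha b$. If $\beta b>1$, then every $\beta$-stable matching contains the middle edge, so $q=1$. In either case $q\ge t(b)$. The middle edge meets both outer edges, and hence
\begin{equation}\label{eq:pathbound}
\frac{SW(\Lambda)}{SW(\opt)}\le\frac{2bq+2(1-q)/\lambda}{2/\lambda}
=h(b)-\bigl(q-t(b)\bigr)(1-\lambda b).
\end{equation}
This is at most $h(b)<\Gamma+\delta$.
\end{proof}

\begin{proposition}\label{prop:values}
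Let $\alpha,\mu\in(0,1]$.
\begin{enumerate}[label={$(\mathrm{\alph*})$}]
\item $\Gamma(\E,\alpha,0,\infty)=g(\alpha,\mu)$, with $g$ as in \eqref{eq:g}.
\item For finite $k$, with $r$ ranging over the integers in $[1,\alpha k+1)$,
\[
\Gamma(\E,\alpha,0,k)=\min\Bigl\{1,\ \min_r\Bigl(1-\frac rk+\frac rk\cdot\frac{\lambda\,(k-r+1)}{\alpha k-r+1}\Bigr)\Bigr\}\ \ge\ g(\alpha,\mu)-\frac1k .
\]
\item For all $C$ and $k$ and all $\beta\in(0,1]$, $\ \Gamma(C,\alpha,\beta,k)=\min\{\Gamma(C,\alpha,0,k),\,f(\beta,\mu)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Since $\E Y_{b,q}=1+q(b-1)$, we have $t(b)=0$ for $b\le1/\alpha$, and
\[
t(b)=\frac{\alpha b-1}{b-1}=\alpha-\frac{1-\alpha}{b-1}\qquad\text{for }b>1/\alpha .
\]
If $\alpha\le\lambda$, then $t(b)>0$ implies $\lambda b>1$, so $\Gamma=1$. Let $\alpha>\lambda$. For $b>1/\alpha$, substituting $1-\lambda b=(1-\lambda)-\lambda(b-1)$ gives
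\[
h(b)=\alpha\lambda+(1-\alpha)(1-\lambda)+\alpha\lambda\,(b-1)+\frac{(1-\alpha)(1-\lambda)}{b-1}.
\]
The AM--GM inequality, applied to the last two terms, shows that $h(b)\ge g(\alpha,\mu)$. If $\alpha<1$, equality holds at
\[
b^*=1+\sqrt{\frac{1-\alpha}{\alpha}\cdot\frac{1-\lambda}{\lambda}},
\]
and $b^*>1/\alpha$ because $\lambda<\alpha$. If $\alpha=1$, then $h(b)\to\lambda=g(1,\mu)$ as $b\downarrow1$. Finally, $h(b)=1$ for $b\le1/\alpha$, while $g(\alpha,\mu)<1$ by the Cauchy--Schwarz inequality. Thus $\Gamma=g(\alpha,\mu)$.

(b) Let $r\in\{1,\dots,k\}$. We have $t(b)\ge r/k$ if and only if $q=(r-1)/k$ satisfies $1+q(b-1)<\alpha b$. This holds if and only if $r<\alpha k+1$ and $b>B_r$, where $B_r=(k-r+1)/(\alpha k-r+1)\ge1$. The $r$-th term of the claimed minimum is $T_r=1-\frac rk(1-\lambda B_r)$. If $t(b)=0$, then $h(b)=1$. If $t(b)=r/k>0$, then $b>B_r$, and so $h(b)\ge T_r$. Conversely, suppose that $T_r<1$, i.e., $\lambda B_r<1$. For $B_r<b<1/\lambda$ we have $h(b)\le1-\frac rk(1-\lambda b)$, which tends to $T_r$ as $b\downarrow B_r$. This proves the formula. The inequality holds because replacing $Q_\infty$ by $Q_k$ raises $t$ by at most $1/k$.

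(c) Let $h_0$ be the function $h$ of the requirement $(C,\alpha,0,k)$, and let $I\le1$ be its infimum over $[1,1/\beta]$. The function $h$ of $(C,\alpha,\beta,k)$ equals $h_0$ on this interval and equals $\lambda b$ beyond it. Hence $\Gamma(C,\alpha,\beta,k)=\min\{I,f(\beta,\mu)\}$. For $b>1/\beta$, the number $h_0(b)$ is a convex combination of $1$ and $\lambda b$, so it is at least $f(\beta,\mu)$. We may therefore replace $I$ by $\inf_{b\ge1}h_0(b)$.
\end{proof}

The comparison with earlier bounds is now a short calculation. If $\lambda<\alpha<1$, then $\alpha(1-\lambda)>\lambda(1-\alpha)$. It follows that $\sqrt{\alpha g}>\alpha\sqrt\lambda+(1-\alpha)\sqrt\lambda=\sqrt\lambda$, that is, $g>f$. It also follows that
\[
g-(1-\alpha+\alpha\lambda)=2\sqrt{\alpha(1-\lambda)\cdot\lambda(1-\alpha)}-\lambda(1-\alpha)>0.
\]

We turn to risk-averse agents, and write $g_p(\alpha,\mu)=\Gamma(C_p,\alpha,0,\infty)$. Thus $g_1=g$.

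\begin{proposition}\label{prop:risk}
Fix $\alpha\in(0,1)$ and $p\le1$. As $\mu\to0$,
\[
g_p(\alpha,\mu)=
\begin{cases}
1-\alpha^p+o(1), & \text{if }p>0,\\
(1+o(1))\,\ln(1/\alpha)/\ln(1/\mu), & \text{if }p=0,\\
\Theta\bigl(\mu^{|p|/(|p|+1)}\bigr), & \text{if }p<0.
\end{cases}
\]
For fixed $\alpha\in(0,1)$ and $\mu$, we have $g_p(\alpha,\mu)\to f(\alpha,\mu)$ as $p\to-\infty$.
\end{proposition}

\begin{proof}
Again $t(b)=0$ for $b\le1/\alpha$. For $b\ge1/\alpha$, solving $C_p(Y_{b,q})=\alpha b$ gives
\[
\rho(b):=1-t(b)=\frac{1-\alpha^p}{1-b^{-p}}\quad\text{if }p\ne0,
\qquad
\rho(b)=\frac{\ln(1/\alpha)}{\ln b}\quad\text{if }p=0 .
\]
For small $\mu$, the infimum in \eqref{eq:Gamma} may be taken over $b\in[1/\alpha,1/\lambda]$. On this interval, $h(b)=\rho(b)+(1-\rho(b))\lambda b$ satisfies
\[
\max\{\rho(b),\lambda b\}\le h(b)\le\rho(b)+\lambda b .
\]
If $p>0$, then $\rho(b)\ge1-\alpha^p$, and $b=\lambda^{-1/2}$ gives a matching upper bound. If $p=0$, then $\rho(b)\ge\ln(1/\alpha)/\ln(1/\lambda)$, and $b=1/(\lambda\ln^2(1/\lambda))$ gives a matching upper bound. If $p<0$, then $\rho(b)=\Theta(b^{-|p|})$ uniformly for $b\ge1/\alpha$, and the two terms have the same order at $b=\lambda^{-1/(|p|+1)}$. The three estimates follow, since $\lambda/\mu\to1$.

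For the last claim, note that $g_p\ge f$, because $t(b)>0$ implies $\lambda b>\lambda/\alpha$. For each fixed $b>1/\alpha$, we have $\rho(b)\to0$ and hence $h(b)\to\lambda b$ as $p\to-\infty$. Letting $b\downarrow1/\alpha$ and using $g_p\le1$ completes the proof.
\end{proof}

By Proposition~\ref{prop:values}(b), the bound for a moderate number of matchings is close to $g$. However, no fixed number of matchings can guarantee $g$ itself, even with unequal probabilities. In particular, no refinement of the two-matching mixture can do so.

\begin{proposition}\label{prop:support}
Let $\lambda<\alpha<1$, and let the agents be risk-neutral. For every integer $k\ge1$, there is an instance with $\mu$-bounded valuations in which every ex-ante $\alpha$-stable lottery supported on at most $k$ matchings has efficiency less than $g(\alpha,\mu)$.
\end{proposition}

\begin{proof}
Let $t$, $h$ and $b^*$ be as in the proof of Proposition~\ref{prop:values}(a). Then $h'(b^*)=0$ and $t'(b^*)>0$. Also $\lambda b^*<1$, because $h(b^*)=g<1$. Put $K=2^k+1$ and $b_\ell=b^*+\ell\eta$ for a small $\eta>0$, and take the disjoint union of $P(b_1),\dots,P(b_K)$. All components have the same optimal welfare.

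Consider a lottery as in the statement. The probability $q_\ell$ of the middle edge of $P(b_\ell)$ is at least $t(b_\ell)$, and it is a subset sum of at most $k$ given probabilities. Hence $q_\ell=q_{\ell'}$ for some $\ell<\ell'$, and for this $\ell$ we get $q_\ell-t(b_\ell)\ge t(b_{\ell'})-t(b_\ell)=\Omega(\eta)$. Averaging \eqref{eq:pathbound} over the components bounds the efficiency by $g+O(\eta^2)-\Omega(\eta)$, with constants depending only on $\alpha$, $\mu$ and $k$. For small $\eta$ this is less than $g$.
\end{proof}

\section{Computing Ex-Ante $\alpha$-Stable Lotteries}\label{sec:algorithm}

We now show that $\Gamma$ can be guaranteed in every instance. The idea is to cut each edge of an optimal matching into slices and to boost the slices by different factors. An alternative that is $b$ times as good as the edge will then outrank exactly a fraction $t(b)$ of it. All slices compete in a single stable allocation. This gives each agent one threshold that is valid for the whole lottery, which avoids the difficulty with averaging mentioned in the introduction.

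With Section~\ref{sec:core} in mind, we describe the construction for a general \emph{menu}. This is a finite set of \emph{options}, where each option $o$ has a non-empty set of participants and a worth $v_a(o)>0$ for each participant $a$. In the algorithm, the options are simply the edges.

\paragraph{The Boosted Market.}
Given a menu and an optimal matching $\opt$, create the following contracts.
\begin{itemize}
\item Each option is a contract with the same participants and worths. Its capacity is $2$, so it is always below capacity.
\item For each $c\in\opt$, consider the ratios $v_a(o)/v_a(c)$, where $a$ is an endpoint of $c$ and $o$ is an option in which $a$ participates. Let $b_2<\dots<b_r$ be the distinct ratios greater than $1$, and let $b_1=1$. Put $t_\ell=t(b_\ell)$ for $\ell\le r$, and $t_{r+1}=1$. For $\ell=1,\dots,r$, the \emph{$\ell$-th slice} of $c$ is a contract between the endpoints of $c$ with
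\[
\text{capacity }\ t_{\ell+1}-t_\ell\qquad\text{and worth }\ b_\ell\,v_a(c)\ \text{ for each endpoint }a.
\]
\end{itemize}
The numbers $r$, $b_\ell$ and $t_\ell$ depend on $c$. Since $t$ is non-decreasing and $t_1=0$, the capacities of the slices of $c$ are non-negative and sum to $1$. Each agent ranks its contracts by worth. A tie between a slice and an option is broken in favor of the slice, and other ties are broken arbitrarily. For an allocation $y$, let $z_c$ be the total amount of the slices of $c\in\opt$, and let $z_e=0$ for $e\notin\opt$.

\paragraph{Graded Boosting Algorithm.}
Compute an optimal matching $\opt$, and build the boosted market for the menu $E$. Compute a stable allocation $y$ by Fact~\ref{fact:alloc}(b). Return a $k$-uniform lottery with marginals $x_e=y_e+z_e$, using Fact~\ref{fact:bvn}.

\medskip
The algorithm does not need to know $\mu$. For $k=1$ and $\beta=0$, each optimal edge has just one slice of positive capacity. It is ranked against the options as if its valuations were multiplied by $1/\alpha$, so we recover the boosted instance of \citet{fernandez2026}.

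\begin{theorem}\label{thm:main}
For every requirement $(C,\alpha,\beta,k)$ and every instance with $\mu$-bounded valuations, Graded Boosting returns a lottery that meets the requirement and has efficiency at least $\Gamma(C,\alpha,\beta,k)$. No larger efficiency can be guaranteed. The algorithm uses $O(m)$ evaluations of $t$ and polynomially many arithmetic operations. For risk-neutral agents and rational data, it runs in polynomial time.
\end{theorem}

We derive the theorem from a lemma that holds for every menu. Let $y$ be a stable allocation of the boosted market. The \emph{threshold} $u_a$ of a full agent $a$ is the smallest worth, for $a$, of one of its used contracts. If $a$ is not full, we set $u_a=0$. We also define a random variable $Z_a$ that records what $a$ receives once the boosts are removed. It equals $v_a(o)$ with probability $y_o$, for each option $o$ of $a$. If $a$ is an endpoint of $c\in\opt$, it equals $v_a(c)$ with a further probability $z_c$. With the remaining probability it equals $0$.

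\begin{lemma}\label{lem:main}
Let the valuations be $\mu$-bounded. For every menu and every stable allocation of its boosted market:
\begin{enumerate}[label={$(\mathrm{\alph*})$}]
\item every option $o$ has a participant $a$ with $u_a\ge v_a(o)$;
\item every agent $a$ satisfies $C(Z_a)\ge\alpha u_a$ and $\Pr[Z_a\ge\beta u_a]=1$;
\item every edge $c=(i,j)\in\opt$ satisfies $\E Z_i+\E Z_j\ge\Gamma\,s(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The option $o$ is below capacity, so some participant $a$ dominates it. This agent is full, and each of its used contracts has worth at least $v_a(o)$.

(b) The claim is trivial if $u_a=0$, so let $a$ be full. Every used option of $a$ has worth at least $u_a$. If $a$ uses no slice, then $Z_a\ge u_a$ with probability $1$, and we are done. The same holds if $a$ uses slices of an edge $c$ with $v_a(c)\ge u_a$.

In the remaining case, $a$ is an endpoint of some $c\in\opt$ with $z_c>0$ and $v_a(c)<u_a$. The number $u_a$ is the worth of an option of $a$ or of a slice of $c$. Hence $u_a=b_\ell\,v_a(c)$ for some $\ell\ge2$. The first $\ell-1$ slices of $c$ have worth less than $u_a$, so they are unused, and
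\[
z_c\le t_{r+1}-t_\ell=1-t(b_\ell).
\]
Thus $Z_a$ is always at least $v_a(c)$, and it is at least $b_\ell v_a(c)$ with probability at least $t(b_\ell)$. By (C1), (C2) and \eqref{eq:release},
\[
C(Z_a)\ge v_a(c)\,C(Y_{b_\ell,t(b_\ell)})\ge\alpha\,b_\ell\,v_a(c)=\alpha u_a .
\]
Moreover, $z_c>0$ forces $t(b_\ell)<1$, and so $\beta b_\ell\le1$ by the definition of $t$. Therefore $Z_a\ge v_a(c)\ge\beta u_a$ with probability $1$.

(c) Put $q=1-z_c$. If $q=0$, then $\E Z_i+\E Z_j=s(c)\ge\Gamma s(c)$. Suppose that $q>0$. Then some slice of $c$ is below capacity; let $\ell$ be the largest index of such a slice. The later slices are at capacity, so $z_c\ge1-t_{\ell+1}$, that is, $q\le t_{\ell+1}$.

By stability, some $a\in\{i,j\}$ dominates the $\ell$-th slice. This agent is full, so its used options have total amount $q>0$. It ranks each of them above the $\ell$-th slice. Because ties favor slices, each has worth strictly greater than $b_\ell v_a(c)$. By the choice of $b_1,\dots,b_r$, it follows that $\ell<r$ and that each has worth at least $b\,v_a(c)$, where $b=b_{\ell+1}$. Using \eqref{eq:share}, we obtain
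\[
\E Z_i+\E Z_j\ \ge\ (1-q)\,s(c)+q\,b\,v_a(c)\ \ge\ \bigl(1-q(1-\lambda b)\bigr)\,s(c).
\]
The factor $1-q(1-\lambda b)$ is affine in $q$, and $0\le q\le t_{\ell+1}=t(b)$. It is therefore at least $\min\{1,h(b)\}\ge\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sum of $x$ at an agent is that agent's load, so it is at most $1$. For finite $k$, all capacities are multiples of $1/k$, and hence $x\in Q_k^E$ by Fact~\ref{fact:alloc}(b). So Fact~\ref{fact:bvn} applies, and in the resulting lottery $\Lambda$ each $X_a$ has the same distribution as $Z_a$.

Let $e$ be any edge. By Lemma~\ref{lem:main}(a), it has an endpoint $a$ with $u_a\ge v_a(e)$. By part (b), this endpoint satisfies $C(X_a)\ge\alpha v_a(e)$, and $X_a\ge\beta v_a(e)$ with probability $1$. Thus $\Lambda$ meets the requirement. The edges of $\opt$ are disjoint, so summing part (c) over them gives $SW(\Lambda)\ge\Gamma\cdot SW(\opt)$. Proposition~\ref{prop:upper} shows that this guarantee cannot be improved.

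Each edge contributes at most two ratios, so the boosted market has at most $4m$ contracts. The bounds on the number of operations follow from Facts~\ref{fact:bvn} and~\ref{fact:alloc}(b). For $C=\E$ and $\beta b\le1$, the value $t(b)$ is $0$ if $\alpha b\le1$, and otherwise it is $(\alpha b-1)/(b-1)$ rounded up to $Q_k$. With rational data, the capacities therefore have a common denominator $D$ of polynomial length. All amounts and probabilities computed afterwards are multiples of $1/D$, so the running time is polynomial.
\end{proof}

Lemma~\ref{lem:main}(c) gives more than a bound on total welfare: in expectation, \emph{every} pair of the optimal matching keeps at least a fraction $\Gamma$ of its joint value. The proof for that pair uses only the asymmetry of the pair itself.

\section{Coalitions That Deviate to Lotteries}\label{sec:core}

So far, a deviation has been a pair of agents who match with certainty. If lotteries are available to everyone, then a larger group may profit from leaving even though no pair does. For instance, each member of an even cycle might accept a poor partner half of the time in exchange for an excellent one during the other half. We now rule out all such deviations.

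\begin{definition}[Ex-Ante $\alpha$-Core]
A \emph{deviation} consists of a non-empty set $S$ of agents and a lottery $\Lambda'$ over matchings within $S$ such that $C(X_a(\Lambda'))>0$ for all $a\in S$. It \emph{$\alpha$-blocks} a lottery $\Lambda$ if $C(X_a(\Lambda))<\alpha\,C(X_a(\Lambda'))$ for all $a\in S$. The \emph{ex-ante $\alpha$-core} under $C$ is the set of lotteries that no deviation $\alpha$-blocks.
\end{definition}

\begin{theorem}\label{thm:core}
Let $\alpha\in(0,1]$ and $p\le1$. In every instance with $\mu$-bounded valuations, the ex-ante $\alpha$-core under $C_p$ contains a lottery of efficiency at least $g_p(\alpha,\mu)$, and no larger efficiency can be guaranteed. In particular, the tight guarantee for risk-neutral agents is $g(\alpha,\mu)$.
\end{theorem}

\begin{proof}
Lotteries in the ex-ante $\alpha$-core are ex-ante $\alpha$-stable, so the upper bound follows from Proposition~\ref{prop:upper}. For existence, we use the requirement $(C_p,\alpha,0,\infty)$. We first handle finitely many deviations and then apply compactness.

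Let $H$ be a finite set of deviations. We regard it as a menu, in which the option $o=(S^o,\Lambda^o)$ has participants $S^o$ and worths $v_a(o)=C_p(X_a(\Lambda^o))$. By Fact~\ref{fact:alloc}(a), the boosted market has a stable allocation $y$. Let $x^o$ be the marginals of $\Lambda^o$, and define
\[
x_e=z_e+\sum_{o\in H}y_o\,x^o_e\qquad\text{for }e\in E.
\]
The vector $x^o$ sums to at most $1$ at each agent of $S^o$, and to $0$ at all other agents. So the sum of $x$ at any agent is at most its load, and Fact~\ref{fact:bvn} gives a lottery $\Lambda$ with marginals $x$.

The distribution of $X_a(\Lambda)$ is obtained from that of $Z_a$ by replacing, for each option $o$ of $a$, the sure value $v_a(o)$ with the random value $X_a(\Lambda^o)$. By the definition of $v_a(o)$, this preserves the expected $p$-th power, or the expected logarithm if $p=0$. Hence $C_p(X_a(\Lambda))=C_p(Z_a)$. Since $p\le1$, the power mean inequality gives $\E X_a(\Lambda^o)\ge v_a(o)$, and so $\E X_a(\Lambda)\ge\E Z_a$. By Lemma~\ref{lem:main}(a) and (b), every $o\in H$ has a participant $a$ with $C_p(X_a(\Lambda))\ge\alpha v_a(o)$. Thus no member of $H$ $\alpha$-blocks $\Lambda$. By Lemma~\ref{lem:main}(c), the efficiency of $\Lambda$ is at least $g_p(\alpha,\mu)$.

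For each deviation $o$, let $F_o$ be the set of lotteries of efficiency at least $g_p(\alpha,\mu)$ that $o$ does not $\alpha$-block. We claim that $F_o$ is closed. For a constant $\theta>0$, the condition $C_p(X_a(\Lambda))\ge\theta$ amounts to a weak linear inequality in the probabilities of $\Lambda$, together with the equation $\Pr[X_a=0]=0$ if $p\le0$. So $F_o$ is a finite union of closed sets, one for each $a\in S^o$, intersected with a closed half-space. We have shown that any finitely many of the sets $F_o$ have a common point. The lotteries form a compact simplex, so all the sets $F_o$ have a common point, which is the required lottery.
\end{proof}

This proof gives no bound on the running time. For symmetric valuations, however, the lottery of Theorem~\ref{thm:main} already lies in the ex-ante $\alpha$-core, under any evaluation rule. Indeed, let $\mu=1$, let $(S,\Lambda')$ be a deviation, and let $a\in S$ have the largest threshold in $S$. By Lemma~\ref{lem:main}(a) and symmetry, every edge within $S$ is worth at most $u_a$ to both of its endpoints. Hence $\alpha\,C(X_a(\Lambda'))\le\alpha u_a\le C(X_a(\Lambda))$, and the deviation does not $\alpha$-block.

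\section{Conclusion and Future Work}

We have determined the tradeoff between ex-ante stability and welfare in two-sided markets with $\mu$-bounded valuations. For every combination of evaluation rule, ex-post stability level and number of equally likely draws that we consider, a path on four agents is the worst case, and Graded Boosting matches it.

Two-sidedness cannot be dropped, even for risk-neutral agents with symmetric valuations. Take agents $a_1,\dots,a_4$ and edges $a_1a_2$, $a_1a_3$, $a_2a_3$, $a_3a_4$, valued by both endpoints at $8$, $9$, $9$, $6$, respectively. Let $\alpha=0.9$, and let $q$ be the probability that an edge of value $9$ is drawn. The expected values of $a_1$ and $a_2$ sum to at most $9q+16(1-q)\le16$, so one of them is below $8.1$. Ex-ante stability then requires $a_3$ to expect at least $8.1$. This gives $9q+6(1-q)\ge8.1$, that is, $q\ge0.7$. The welfare is at most $18q+28(1-q)\le21$, so the efficiency is at most $0.75$, whereas $g(0.9,1)=0.8$. We do not know the tight tradeoff in general graphs.

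Two further questions remain. First, what is the tight guarantee for lotteries over $k$ matchings with arbitrary probabilities? Theorem~\ref{thm:main} and Propositions~\ref{prop:values} and~\ref{prop:support} show only that, for risk-neutral agents and $\lambda<\alpha<1$, the gap to $g$ is positive and at most $1/k$. Second, how much ex-post stability is compatible with the ex-ante $\alpha$-core when $\mu<1$?

\appendix
\section{Stable Allocations with Parallel Contracts}\label{app:alloc}

For completeness, we prove Fact~\ref{fact:alloc}(b) by the augmenting method of \citet{baiou2002} and \citet{dean2010}.

Call a contract \emph{closed} if it is at capacity or is dominated by its participant in $R$, and \emph{open} otherwise. Start from $y=0$. While some agent of $L$ is not full and has an open contract, walk from that agent as follows. From an agent of $L$, follow its best open contract. From a full agent of $R$, follow its worst used contract, which is closed. Stop at an agent of $R$ that is not full, at an agent of $L$ with no open contract, or at an agent visited before. In the last case keep only the cycle, and otherwise keep the whole path. Raise its open contracts and lower its closed contracts by the largest common amount for which $y$ remains an allocation. This amount is positive.

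A full agent of $R$ stays full. Its worst used contract can only improve, since an open contract ranks above it. A contract is lowered only when its participant in $R$ dominates it. Hence closed contracts stay closed. An agent of $L$ only ever raises its best open contract, so it always ranks its used contracts at least as high as its open ones. At termination, consider a contract below capacity. If it is closed, its participant in $R$ dominates it. If it is open, its participant in $L$ is full and therefore dominates it. So the final allocation is stable.

In each step, an open contract reaches its capacity, a closed contract drops to zero, an agent of $R$ becomes full, or the starting agent becomes full. Each of the first three events occurs at most once per contract or agent. So does the fourth, because an agent of $L$ loses load only when it has no open contract, and it then never starts a walk again. The number of steps is thus linear in the number of contracts and agents. If all capacities are multiples of $1/k$, then by induction so are all amounts. \qed

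\begin{thebibliography}{99}\small

\bibitem[Aharoni and Fleiner(2003)]{aharoni2003}
R.~Aharoni and T.~Fleiner. On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B}, 87(1):72--80, 2003.

\bibitem[Anshelevich et~al.(2013)]{anshelevich2013}
E.~Anshelevich, S.~Das, and Y.~Naamad. Anarchy, stability, and utopia: creating better matchings. \emph{Autonomous Agents and Multi-Agent Systems}, 26(1):120--140, 2013.

\bibitem[Aziz and Klaus(2019)]{azizklaus2019}
H.~Aziz and B.~Klaus. Random matching under priorities: stability and no envy concepts. \emph{Social Choice and Welfare}, 53:213--259, 2019.

\bibitem[Aziz et~al.(2024)]{aziz2024}
H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish. Best of both worlds: ex ante and ex post fairness in resource allocation. \emph{Operations Research}, 72(4), 2024.

\bibitem[Aziz et~al.(2026)]{aziz2026}
H.~Aziz, P.~Bir\'o, G.~Cs\'aji, and T.~Demeulemeester. Smart lotteries in school choice: ex-ante Pareto-improvement with ex-post stability. arXiv:2602.10679, 2026.

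\bibitem[Ba\"iou and Balinski(2002)]{baiou2002}
M.~Ba\"iou and M.~Balinski. The stable allocation (or ordinal transportation) problem. \emph{Mathematics of Operations Research}, 27(3):485--503, 2002.

\bibitem[Bir\'o and Fleiner(2016)]{biro2016}
P.~Bir\'o and T.~Fleiner. Fractional solutions for capacitated NTU-games, with applications to stable matchings. \emph{Discrete Optimization}, 22:241--254, 2016.

\bibitem[Caragiannis et~al.(2021)]{caragiannis2021}
I.~Caragiannis, A.~Filos-Ratsikas, P.~Kanellopoulos, and R.~Vaish. Stable fractional matchings. \emph{Artificial Intelligence}, 295:103416, 2021. Statement numbers refer to arXiv:1902.06698.

\bibitem[Chen et~al.(2020)]{chen2020}
J.~Chen, S.~Roy, and M.~Sorge. Fractional matchings under preferences: stability and optimality. arXiv:2011.12259, 2020.

\bibitem[Colini-Baldeschi et~al.(2024)]{colini2024}
R.~Colini-Baldeschi, S.~Klumper, G.~Sch\"afer, and A.~Tsikiridis. To trust or not to trust: assignment mechanisms with predictions in the private graph model. In \emph{ACM Conference on Economics and Computation}, 2024.

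\bibitem[Cs\'aji(2023)]{csaji2023}
G.~Cs\'aji. A simple 1.5-approximation algorithm for a wide range of maximum size stable matching problems. arXiv:2304.02558, 2023.

\bibitem[Dean and Munshi(2010)]{dean2010}
B.~C. Dean and S.~Munshi. Faster algorithms for stable allocation problems. \emph{Algorithmica}, 58(1):59--81, 2010.

\bibitem[Fernandez Abad et~al.(2026)]{fernandez2026}
I.~Fernandez Abad, S.~Klumper, and G.~Sch\"afer. Beyond stability: improved efficiency guarantees for $\alpha$-stable matchings. arXiv:2607.17949, 2026.

\bibitem[Gale and Shapley(1962)]{gale1962}
D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Imamura and Kawase(2026)]{imamura2026}
K.~Imamura and Y.~Kawase. Stable and fair random allocations in a two-sided discrete-concave market. arXiv:2606.18574, 2026.

\bibitem[Kesten and \"Unver(2015)]{kesten2015}
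O.~Kesten and M.~U. \"Unver. A theory of school-choice lotteries. \emph{Theoretical Economics}, 10(2):543--595, 2015.

\bibitem[Manjunath(2013)]{manjunath2013}
V.~Manjunath. Stability and the core of probabilistic marriage problems. Working paper, 2013.

\bibitem[Roth et~al.(1993)]{roth1993}
A.~E. Roth, U.~G. Rothblum, and J.~H. Vande Vate. Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research}, 18(4):803--828, 1993.

\bibitem[Scarf(1967)]{scarf1967}
H.~E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 35(1):50--69, 1967.

\end{thebibliography}

\end{document}
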